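\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Joint Blind Deconvolution and Demixing Without a Dual Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When several signals share a random coding matrix, separating them from a sum of convolutions with unknown kernels leads to a low-rank matrix recovery problem. Weitzner and Giryes proved that nuclear norm minimization solves this problem stably, from a number of measurements that is linear in the number of signals up to logarithms. This work gives a short proof of their theorem. We bound the error directly in a weighted norm, using four standard probabilistic inequalities once each. The proof needs no dual certificate, partition of the measurements or chaining, and it improves both the sample complexity and the error bound.
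\end{abstract}

\section{Introduction}\label{sec:introduction}
\IEEEPARstart{S}{uppose} that $S$ sources transmit at the same time, each through its own unknown channel. A receiver then observes
\begin{equation}\label{eq:sum}
y=\sum_{s\in[S]} x_s\circledast w_s+e\in\C^L,
\end{equation}
where $x_s$ are the signals, $w_s$ are the kernels, $\circledast$ is cyclic convolution and $e$ is noise. Recovery requires a prior, and a common one places the signals and the kernels in known subspaces of dimensions $N$ and $K$.

Under this prior, Ahmed, Recht and Romberg \cite{ARR} solved the case $S=1$ by lifting and nuclear norm minimization. Ling and Strohmer \cite{LS} treated several sources with independent coding matrices, and Jung, Krahmer and St\"oger \cite{JKS} reduced the dependence on $S$ to a linear one. Weitzner and Giryes \cite{WG} let all sources share the same subspaces, so that each receiver recovers a single matrix of rank $S$. Their main theorem is a linear guarantee for this problem.

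All these proofs build an approximate dual certificate by the golfing scheme of Gross \cite{Gross}; see \cite{Fuchs} for a survey. In \cite{WG}, this involves a special partition of the measurements, local isometry estimates obtained from chaos processes and covering numbers, a bound on the norm of the measurement operator, and control of the size and coherence of every iterate. Certificates also underlie the refined noise bounds in \cite{KKS} and the recent optimal sampling rates for matrix completion \cite{Hariri,Yan} and coded diffraction \cite{HL}. For $S=1$, a sample complexity with one logarithm was recently obtained for a different, non-convex, program \cite{PE}.

Another approach is to bound the measurement operator from below on the descent cone of the nuclear norm \cite{CRPW}. The work closest to ours is that of Krahmer and St\"oger \cite{KS}, who took this approach for $S=1$. They showed that the operator can be badly conditioned on the cone with respect to the Frobenius norm. They also applied Mendelson's small ball method \cite{Mendelson} to a part of the cone, exploiting incoherence through an unweighted form of the norm in Def.~\ref{def:norm} below. Their guarantee is near-optimal above a noise threshold, but it does not give exact recovery.

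{\bf Contribution.} We prove the theorem of \cite{WG}, in a stronger form, by treating the whole descent cone at once. We normalize the cone by a weighted sum of row norms, chosen so that a weighted $\ell_1$ norm of the measurements has the same expectation at every normalized point. Its fluctuation is then controlled by the norm of one Gaussian matrix and the maximum of $L$ Gaussian vector norms. One application of the matrix Bernstein inequality returns us to the Frobenius norm.

The new ingredient is the choice of weights that makes this work. Several of the devices around it are known. Lower bounds in $\ell_1$ for rank-one measurements appear in \cite{CSV}. Our weights are built by the iteration of Rubio de Francia \cite{RdF} from harmonic analysis. The frame expansion in \eqref{eq:split} follows an idea from the $\ell_1$ row sampling proof of Cohen and Peng \cite[Sec.~8]{CP}. The rescaling in Lemma~\ref{lem:l2} is the one used with ridge leverage scores \cite{AM}.

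{\bf Notations.} We write $[L]=\{1,\dots,L\}$. The operator, Frobenius and nuclear norms are $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$, and $\langle X,Z\rangle=\tr(X^*Z)$. The symbol $\lesssim$ hides a universal constant, which may depend on $\omega$ when we write $\lesssim_\omega$. Logarithms are natural, and $L\ge2$.

\section{The problem setup}\label{sec:model}

We use the model of \cite{WG} at one receiver. Let $w_s=Bh_s$ and $x_s=C\bar m_s$, where $B\in\C^{L\times K}$ is deterministic with $B^*B=I$, and $C\in\C^{L\times N}$ has independent $\mathcal{CN}(0,1/L)$ entries. The vectors $h_s$ and $m_s$ are the columns of fixed matrices $H\in\C^{K\times S}$ and $M\in\C^{N\times S}$. The unknown is the rank-$S$ matrix
\begin{equation}
X_0=HM^*=\hat H\Lambda\hat M^*,
\end{equation}
where the last expression is its compact SVD.

Let $F$ be the unitary DFT matrix, and let $b_l^*$ and $c_l^T$ be the $l$th rows of $FB$ and $\sqrt L FC$. The vectors $c_l$ are independent $\mathcal{CN}(0,I_N)$, and
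\begin{equation}\label{eq:frame}
\sum_{l\in[L]} b_lb_l^*=I_K .
\end{equation}
By the convolution theorem, $\hat y=Fy$ satisfies
\begin{equation}\label{eq:A}
\hat y=\A(X_0)+Fe,\qquad \A(Z)_l=b_l^*Zc_l .
\end{equation}
This is the operator analyzed in \cite{WG}. Giving $C$ entries of unit variance would multiply $\A$ by $\sqrt L$, which only divides the error bounds below by $\sqrt L$.

The coherence parameters are
\begin{equation}\label{eq:coherence}
\mu^2=\frac LK\max_{l}\norm{b_l}_2^2,\qquad
\mu_0^2=\frac LS\max_{l}\norm{\hat H^*b_l}_2^2 .
\end{equation}
Both are at least $1$, by \eqref{eq:frame}. The parameter $\mu_H^2$ of \cite{WG} is the larger of $L\max_{l,s}|b_l^*\hat h_s|^2$ and a second term that depends on a partition of $[L]$. All we need from it is that
\begin{equation}\label{eq:muH}
\mu_0\le\mu_H .
\end{equation}
Here $\hat h_s$ are the columns of $\hat H$. The displayed definition of $\mu_H$ in \cite{WG} writes $h_s$, but the proofs there apply it to $\hat h_s$. App.~\ref{app:coherence} shows that the theorem requires this reading.

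\section{Matrix recovery guarantees}\label{sec:guarantees}

Given a bound $\norm{e}_2\le\tau$, the receiver solves
\begin{equation}\label{eq:program}
\min_X\ \norm{X}_*\qquad\text{s.t.}\qquad\norm{\A(X)-\hat y}_2\le\tau .
\end{equation}

\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ with the following property. Let $\omega\ge1$ and assume that
\begin{equation}\label{eq:L}
L\ge C_0S\big(\omega K\mu^2\log L+N\mu_0^2\big).
\end{equation}
Then with probability at least $1-2L^{-\omega}$, for all $\tau\ge0$ and all $e$ with $\norm e_2\le\tau$, every minimizer $\hat X$ of \eqref{eq:program} satisfies
\begin{equation}\label{eq:error}
\norm{\hat X-X_0}_F\lesssim\tau\sqrt{1+\omega\frac{SK\mu^2N}{L}\log L}.
\end{equation}
\end{theorem}

The main theorem of Weitzner and Giryes follows at once.

\begin{corollary}[Th.~1 in \cite{WG}]\label{cor:WG}
Let $\omega\ge1$, $\norm e_2\le\tau$ and
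\begin{equation}\label{eq:LWG}
L\gtrsim_\omega S\big(K\mu^2\log(K\mu^2)+N\mu_H^2\big)\log^3L .
\end{equation}
Then with probability $1-\mathcal O(L^{-\omega})$, every minimizer $\hat X$ of \eqref{eq:program} satisfies
\begin{equation}\label{eq:errorWG}
\norm{\hat X-X_0}_F\lesssim_\omega\tau\sqrt{S\max\Big\{1,\frac{SK\mu^2N}{L}\Big\}\log^3L}.
\end{equation}
\end{corollary}
\begin{proof}
Since $x\le x\log x+1$ for $x\ge 1$, we have $K\mu^2\le K\mu^2\log(K\mu^2)+N\mu_H^2$. With \eqref{eq:muH} and $1\lesssim\log L\lesssim\log^3L$, this shows that \eqref{eq:LWG} implies \eqref{eq:L}. Likewise, \eqref{eq:error} implies \eqref{eq:errorWG}.
\end{proof}

Th.~\ref{thm:main} has one logarithm in the $K$ term and none in the $N$ term. For fixed $\omega$, its error bound is smaller than \eqref{eq:errorWG} by a factor of order at least $\sqrt S\log L$.

\section{Proof of the main theorem}\label{sec:proof}

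We first define the weights and reduce recovery to two lower bounds on $\A$. We then prove these bounds in turn. The four probabilistic inequalities that we use are stated in App.~\ref{app:tools}.

\subsection{Preliminary Definitions}

Throughout the proof,
\begin{equation}
\kappa=\max_l\norm{b_l}_2^2=\frac{K\mu^2}{L},\qquad P_\perp=I_N-\hat M\hat M^* .
\end{equation}

\textbf{Weights.} We need weights that dominate $\norm{\hat H^*b_l}_2$. Constant weights would add a term $SK\mu_0^2$ to \eqref{eq:L}. Instead, we smooth the numbers $\norm{\hat H^*b_l}_2$ by letting each index pass some of its weight to the indices correlated with it.

\begin{lemma}[Weights]\label{lem:weights}
There are deterministic $a_1,\dots,a_L>0$ such that, if $T\in\C^{L\times K}$ has rows $a_lb_l^*$, then for all $k\in[L]$
\begin{gather}
\norm{\hat H^*b_k}_2\le a_k,\label{eq:dominate}\\
\norm{Tb_k}_2\le\sqrt{2\kappa}\,a_k,\label{eq:smooth}\\
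\norm a_2\le2\sqrt S,\qquad\norm a_\infty\le2\mu_0\sqrt{S/L}.\label{eq:size}
\end{gather}
\end{lemma}
\begin{proof}
Let $q_k=\norm{\hat H^*b_k}_2^2+S/L$, so that $\norm q_1=2S$ and $\norm q_\infty\le2S\mu_0^2/L$. Let $\Pi$ be the symmetric matrix with entries $\Pi_{kl}=|b_l^*b_k|^2/(2\kappa)$. By \eqref{eq:frame}, its $k$th row sums to $\norm{b_k}_2^2/(2\kappa)\le1/2$. Hence $\Pi$ has norm at most $1/2$ on both $\ell_1$ and $\ell_\infty$. Define
\begin{equation*}
p=\sum_{j\ge0}\Pi^jq,\qquad a_k=\sqrt{p_k}.
\end{equation*}
Then $\norm p_1\le2\norm q_1$ and $\norm p_\infty\le2\norm q_\infty$, which gives \eqref{eq:size}. Moreover, $p=q+\Pi p$ and both summands are nonnegative. The inequality $p_k\ge q_k$ gives \eqref{eq:dominate}, and $p_k\ge(\Pi p)_k=\norm{Tb_k}_2^2/(2\kappa)$ gives \eqref{eq:smooth}.
\end{proof}

\begin{definition}[Weighted norm and cone]\label{def:norm}
For $Z\in\C^{K\times N}$, let
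\begin{equation}
\norm Z_a=\sum_{l\in[L]}a_l\norm{Z^*b_l}_2,
\end{equation}
and let $\mathcal D=\{Z:\norm{ZP_\perp}_*\le2\norm Z_a\}$.
\end{definition}
This is a norm, since $a_l>0$ and the vectors $b_l$ span $\C^K$.

\subsection{Sufficient conditions for recovery}

\begin{lemma}\label{lem:sufficient}
Let $\lambda\ge0$. Suppose that all $Z\in\mathcal D$ satisfy
\begin{gather}
\norm Z_a\le4\sum_{l\in[L]}a_l|\A(Z)_l|,\label{eq:cond1}\\
\norm Z_F^2\le2\norm{\A(Z)}_2^2+\lambda\norm{ZP_\perp}_F^2.\label{eq:cond2}
\end{gather}
If $\norm e_2\le\tau$, then every minimizer $\hat X$ of \eqref{eq:program} satisfies
\begin{equation*}
\norm{\hat X-X_0}_F\le32\tau\sqrt{1+S\lambda}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $Z=\hat X-X_0$. As $X_0$ is feasible, $\norm{\A(Z)}_2\le2\tau$ and $\norm{X_0+Z}_*\le\norm{X_0}_*$.

We show that $Z\in\mathcal D$, starting with the usual subgradient inequality. Let $Z'=(I-\hat H\hat H^*)ZP_\perp$ have the compact SVD $U\Lambda'V^*$. Since $U^*\hat H=0$ and $V^*\hat M=0$, the matrix $\hat H\hat M^*+UV^*$ has operator norm $1$. Therefore
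\begin{align*}
\norm{X_0}_*&\ge\re\langle\hat H\hat M^*+UV^*,X_0+Z\rangle\\
&\ge\norm{X_0}_*-\norm{\hat H^*Z}_*+\norm{Z'}_* .
\end{align*}
It follows that $\norm{ZP_\perp}_*\le\norm{Z'}_*+\norm{\hat H^*Z}_*\le2\norm{\hat H^*Z}_*$. By \eqref{eq:frame} and \eqref{eq:dominate},
\begin{equation*}
\norm{\hat H^*Z}_*=\Big\lVert\sum_l(\hat H^*b_l)(b_l^*Z)\Big\rVert_*\le\norm Z_a,
\end{equation*}
so $Z\in\mathcal D$. Now \eqref{eq:cond1}, Cauchy--Schwarz and \eqref{eq:size} give
\begin{equation*}
\norm{ZP_\perp}_F\le2\norm Z_a\le8\norm a_2\norm{\A(Z)}_2\le32\sqrt S\,\tau .
\end{equation*}
By \eqref{eq:cond2}, $\norm Z_F^2\le8\tau^2+32^2S\lambda\tau^2$.
\end{proof}

\subsection{Weighted Lower Bound on the Cone}

We now establish condition \eqref{eq:cond1}.

\begin{lemma}\label{lem:l1}
There is a universal constant $C_1$ such that, if $\omega\ge1$ and
\begin{equation}\label{eq:L1}
L\ge C_1\big(K\mu^2(S+\omega\log L)+SN\mu_0^2\big),
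\end{equation}
then with probability at least $1-L^{-\omega}$, \eqref{eq:cond1} holds for all $Z\in\mathcal D$.
\end{lemma}
\begin{proof}
The set $\mathcal D_1=\{Z\in\mathcal D:\norm Z_a=1\}$ is deterministic and compact, and it contains a multiple of $X_0$. Let $\Gamma=[c_1,\dots,c_L]\in\C^{N\times L}$ and
\begin{equation*}
\xi_l(Z)=a_l\re(b_l^*Zc_l),\qquad f(\Gamma)=\min_{Z\in\mathcal D_1}\sum_l|\xi_l(Z)| .
\end{equation*}
By homogeneity, it suffices to show that $f(\Gamma)\ge1/4$ with the stated probability.

\textbf{Expectation.} The variable $\xi_l(Z)$ is a centered real Gaussian with variance $a_l^2\norm{Z^*b_l}_2^2/2$. Hence $\sum_l\E|\xi_l(Z)|=1/\sqrt\pi$ for every $Z\in\mathcal D_1$. Also, $\sum_l\xi_l(Z)=\re\tr(Z\Gamma T)$, because $\Gamma T=\sum_la_lc_lb_l^*$. Symmetrization and contraction (Th.~\ref{thm:contraction}) give
\begin{equation}\label{eq:sym}
\frac1{\sqrt\pi}-\E f\le2\,\E\max_{Z\in\mathcal D_1}|\tr(Z\Gamma T)| .
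\end{equation}
Write $Z=ZP_\perp+Z\hat M\hat M^*$ and expand the trace of the second part using \eqref{eq:frame}. With $z_k=\hat M^*\Gamma Tb_k/a_k\in\C^S$, every $Z\in\mathcal D_1$ satisfies
\begin{align}
|\tr(Z\Gamma T)|&\le|\tr(ZP_\perp\Gamma T)|+\sum_ka_k|b_k^*Z\hat Mz_k|\nonumber\\
&\le\norm{ZP_\perp}_*\norm{\Gamma T}+\norm Z_a\max_k\norm{z_k}_2\nonumber\\
&\le2\norm{\Gamma T}+\max_k\norm{z_k}_2.\label{eq:split}
\end{align}

For the first term, note that $\norm T_F\le\sqrt\kappa\norm a_2$ and, by \eqref{eq:frame}, $\norm T\le\norm a_\infty$. Chevet's inequality (Th.~\ref{thm:chevet}) and \eqref{eq:size} give
\begin{equation}\label{eq:term1}
\E\norm{\Gamma T}\le6\sqrt{S\kappa}+6\mu_0\sqrt{SN/L}.
\end{equation}
For the second term, the $S$ entries of each $z_k$ are independent circular Gaussians of variance $\norm{Tb_k}_2^2/a_k^2$, which is at most $2\kappa$ by \eqref{eq:smooth}. Thus $\E\exp(\norm{z_k}_2^2/(4\kappa))\le2^S$. Summing over $k$ and applying Jensen's inequality,
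\begin{equation}\label{eq:term2}
\E\max_k\norm{z_k}_2\le2\sqrt{\kappa\log(2^SL)} .
\end{equation}
By \eqref{eq:L1}, the right-hand sides of \eqref{eq:term1} and \eqref{eq:term2} are $\lesssim C_1^{-1/2}$. Since $1/\sqrt\pi>1/2$, \eqref{eq:sym} gives $\E f\ge1/2$ for $C_1$ large enough.

\textbf{Deviation.} For $Z\in\mathcal D_1$, \eqref{eq:frame} and \eqref{eq:smooth} give
\begin{equation*}
\norm{TZ}_F\le\sum_k\norm{Tb_k}_2\norm{Z^*b_k}_2\le\sqrt{2\kappa}.
\end{equation*}
Since $\norm{TZ}_F^2=\sum_la_l^2\norm{Z^*b_l}_2^2$, Cauchy--Schwarz shows that
\begin{align*}
|f(\Gamma)-f(\Gamma')|&\le\max_{Z\in\mathcal D_1}\sum_la_l\norm{Z^*b_l}_2\norm{c_l-c_l'}_2\\
&\le\sqrt{2\kappa}\,\norm{\Gamma-\Gamma'}_F .
\end{align*}
By Gaussian concentration (Th.~\ref{thm:concentration}), the probability that $f<1/4$ is at most $\exp(-1/(32\kappa))$. This is at most $L^{-\omega}$ when $C_1\ge32$.
\end{proof}

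Lemma~\ref{lem:l1} already gives exact recovery when $\tau=0$, under the weaker assumption \eqref{eq:L1}. Indeed, the error then lies in $\mathcal D\cap\ker\A$, so it vanishes by \eqref{eq:cond1}.

\subsection{Frobenius Norm Bound}

It remains to establish condition \eqref{eq:cond2}. We shrink the Gaussian vectors on the range of $P_\perp$, which lowers their effective dimension from $N$ to at most $S+N/\lambda$.

\begin{lemma}\label{lem:l2}
Let $\omega\ge1$, $L\ge N$ and $L\ge144\,\omega SK\mu^2\log L$. Set $\lambda=48\,\omega\kappa N\log L$. Then with probability at least $1-L^{-\omega}$, \eqref{eq:cond2} holds for all $Z\in\C^{K\times N}$.
\end{lemma}
\begin{proof}
Let $\Sigma=(I+\lambda P_\perp)^{-1}$ and $g_l=\Sigma^{1/2}c_l$. Then $\norm\Sigma\le1$ and $\tr\Sigma\le S+N/\lambda$. On $\C^{K\times N}$, define the independent positive semidefinite operators
\begin{equation*}
\mathcal X_l(W)=b_lb_l^*Wg_lg_l^*,
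\end{equation*}
for which $\langle W,\mathcal X_l(W)\rangle=|b_l^*Wg_l|^2$. Let $\mathcal Y_l=\E\mathcal X_l-\mathcal X_l$. Since $\E\mathcal X_l(W)=b_lb_l^*W\Sigma$, we have $\lambda_{\max}(\mathcal Y_l)\le\norm{\E\mathcal X_l}\le\kappa$.

A $\mathcal{CN}(0,1)$ variable has fourth absolute moment $2$. Computing in an eigenbasis of $\Sigma$ therefore gives $\E[\norm{g_l}_2^2g_lg_l^*]=\Sigma^2+(\tr\Sigma)\Sigma$, and so
\begin{equation*}
\sum_l\E\mathcal X_l^2(W)=\Big(\sum_l\norm{b_l}_2^2b_lb_l^*\Big)W\big(\Sigma^2+(\tr\Sigma)\Sigma\big).
\end{equation*}
As $\E\mathcal Y_l^2\preceq\E\mathcal X_l^2$, the variance $\sigma^2=\norm{\sum_l\E\mathcal Y_l^2}$ is at most $\kappa(1+\tr\Sigma)$. Consequently,
\begin{equation*}
\sigma^2+\frac\kappa6\le3\kappa S+\frac{\kappa N}\lambda\le\frac1{24\,\omega\log L}.
\end{equation*}
By the matrix Bernstein inequality (Th.~\ref{thm:bernstein}) with $t=1/2$, we have $\lambda_{\max}(\sum_l\mathcal Y_l)\le1/2$, except with probability at most $KNL^{-3\omega}\le L^{-\omega}$. Here we used $K,N\le L$.

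On this event, take any $Z$ and evaluate the quadratic form of $\sum_l\mathcal Y_l$ at $W=Z\Sigma^{-1/2}$. Since $b_l^*Wg_l=\A(Z)_l$ and $\sum_l\langle W,\E\mathcal X_l(W)\rangle=\norm Z_F^2$, we get
\begin{align*}
\norm Z_F^2-\norm{\A(Z)}_2^2&\le\tfrac12\norm W_F^2\\
&=\tfrac12\norm Z_F^2+\tfrac\lambda2\norm{ZP_\perp}_F^2,
\end{align*}
which is \eqref{eq:cond2}.
\end{proof}

\subsection{Proof of Th.~\ref{thm:main}}

Take $C_0=\max\{2C_1,144\}$. Then \eqref{eq:L} gives $L\ge N$ and $\log L\ge1$, so $S+\omega\log L\le2S\omega\log L$. The assumptions of Lemmas~\ref{lem:l1} and~\ref{lem:l2} follow. With probability at least $1-2L^{-\omega}$, both \eqref{eq:cond1} and \eqref{eq:cond2} therefore hold on $\mathcal D$. This event does not depend on $e$ or $\tau$. On it, Lemma~\ref{lem:sufficient} gives
\begin{equation*}
\norm{\hat X-X_0}_F\le32\tau\sqrt{1+48\,\omega\frac{SK\mu^2N}{L}\log L},
\end{equation*}
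which is \eqref{eq:error}.\qed

\section{Conclusion}

This work derives the recovery guarantee of \cite{WG} from two lower bounds on the measurement operator. Although the operator can be badly conditioned on the descent cone in the Frobenius norm, it is bounded below by an absolute constant in suitably weighted $\ell_1$ norms. This fact alone gives exact recovery, and the dimension factor in the noise bound enters only when we pass back to the Frobenius norm.

Like the theorem it reproves, our result concerns the recovery of $X_0$. The conjecture in \cite{WG} on extracting the individual signals and kernels from several receivers is a separate question, which we do not address.

\appendices

\section{Standard Probabilistic Inequalities}\label{app:tools}

In this section, $\Gamma\in\C^{N\times L}$ has independent $\mathcal{CN}(0,1)$ entries, so their real and imaginary parts have variance $1/2$.

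\begin{theorem}[Symmetrization and contraction; Ch.~11 in \cite{BLM}]\label{thm:contraction}
Let $\xi_1,\dots,\xi_L$ be independent centered Gaussian linear functionals on a finite-dimensional real vector space, and let $\mathcal K$ be a nonempty compact subset. Then
\begin{equation*}
\E\max_{Z\in\mathcal K}\sum_l\big(\E|\xi_l(Z)|-|\xi_l(Z)|\big)\le2\,\E\max_{Z\in\mathcal K}\sum_l\xi_l(Z).
\end{equation*}
\end{theorem}
Indeed, symmetrization bounds the left-hand side by $2\,\E\max_Z\sum_l\varepsilon_l|\xi_l(Z)|$, where $\varepsilon_l$ are independent random signs. The Ledoux--Talagrand contraction principle \cite[Th.~11.6]{BLM} removes the absolute values, and $(\varepsilon_l\xi_l)_l$ has the same law as $(\xi_l)_l$.

\begin{theorem}[Chevet's inequality; see Prop.~10.1 in \cite{HMT}]\label{thm:chevet}
For every fixed $T\in\C^{L\times K}$,
\begin{equation*}
\E\norm{\Gamma T}\le3\big(\norm T_F+\sqrt N\norm T\big).
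\end{equation*}
\end{theorem}
The cited statement is for real matrices and has constant $1$. Splitting $\Gamma$ and $T$ into real and imaginary parts gives four real products, and hence the constant $4/\sqrt2\le3$.

\begin{theorem}[Gaussian concentration; Th.~5.6 in \cite{BLM}]\label{thm:concentration}
If a real function $f$ is $\ell$-Lipschitz in the Frobenius norm, then for $t\ge0$,
\begin{equation*}
\mathbb P\big(f(\Gamma)\le\E f(\Gamma)-t\big)\le\exp(-t^2/\ell^2).
\end{equation*}
\end{theorem}

\begin{theorem}[Matrix Bernstein; Th.~1.4 in \cite{Tropp}]\label{thm:bernstein}
Let $Y_l$ be finitely many independent self-adjoint random matrices of dimension $d$, with $\E Y_l=0$ and $\lambda_{\max}(Y_l)\le\rho$ almost surely. Let $\sigma^2=\norm{\sum_l\E Y_l^2}$. Then for $t\ge0$,
\begin{equation*}
\mathbb P\Big(\lambda_{\max}\Big(\sum_lY_l\Big)\ge t\Big)\le d\exp\Big(\frac{-t^2/2}{\sigma^2+\rho t/3}\Big).
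\end{equation*}
\end{theorem}
The summands need only be bounded from above, which is why Lemma~\ref{lem:l2} requires no truncation.

\section{The Coherence Parameter}\label{app:coherence}

This section is not used in the proof. It shows that Corollary~\ref{cor:WG} would be false if $\mu_H$ were computed from arbitrary unit-norm columns $h_s$ in place of the singular vectors $\hat h_s$.

Let $S=2$, $K=N=n$ and $L=n(n-1)$. Let $\delta_1,\dots,\delta_n$ be the standard basis of $\C^n$, and choose $B$ so that $(b_l)$ consists of $n-1$ copies of each $\delta_k/\sqrt{n-1}$. Then $\mu=1$. Set $u=\delta_2+\dots+\delta_n$ and
\begin{equation*}
h_1=(u+\delta_1)/\sqrt n,\qquad h_2=(u-\delta_1)/\sqrt n .
\end{equation*}
Then $L|b_l^*h_s|^2=1$ for all $l$ and $s$. The second term in $\mu_H^2$ replaces $h_s$ by $S_ph_s$, where $S_p$ is the inverse of a rescaled partial sum of the $b_lb_l^*$ and $\norm{S_p}\le32/31$. Here $S_p$ is diagonal, so this reading gives $\mu_H\le32/31$, and \eqref{eq:LWG} holds for large $n$.

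Take orthonormal $m_1,m_2$, and let $v_\pm=(m_1\pm m_2)/\sqrt n$. Then $X_0=\delta_1v_-^*+uv_+^*$. Since $\delta_1\perp u$ and $v_-\perp v_+$,
\begin{equation*}
\norm{X_0}_*=\norm{v_-}_2+\norm u_2\norm{v_+}_2 .
\end{equation*}
The vector $v_-$ enters only $n-1$ measurements. Replace it by its projection onto the span of the corresponding vectors $c_l$. This preserves all measurements and almost surely shortens the vector, so by the triangle inequality it lowers the nuclear norm. Thus, for $\tau=0$, the matrix $X_0$ is almost surely not a minimizer of \eqref{eq:program}.

A valid guarantee in terms of the original columns follows from Th.~\ref{thm:main} and the bound
\begin{equation*}
\mu_0^2\le\frac{L\max_{l,s}|b_l^*h_s|^2}{\sigma_{\min}^2(H)},
\end{equation*}
which holds because $\norm{H^*b_l}_2\ge\sigma_{\min}(H)\norm{\hat H^*b_l}_2$.

\begin{thebibliography}{99}

\bibitem{ARR}
A.~Ahmed, B.~Recht, and J.~Romberg, ``Blind deconvolution using convex programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~3, 2014.

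\bibitem{LS}
S.~Ling and T.~Strohmer, ``Blind deconvolution meets blind demixing: Algorithms and performance bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

\bibitem{JKS}
P.~Jung, F.~Krahmer, and D.~St\"oger, ``Blind demixing and deconvolution at near-optimal rate,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.

\bibitem{WG}
D.~Weitzner and R.~Giryes, ``Separable joint blind deconvolution and demixing,'' arXiv:2102.02703, 2021.

\bibitem{Gross}
D.~Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

\bibitem{Fuchs}
T.~Fuchs, D.~Gross, P.~Jung, F.~Krahmer, R.~Kueng, and D.~St\"oger, ``Proof methods for robust low-rank matrix recovery,'' arXiv:2106.04382, 2021.

\bibitem{KKS}
J.~Kostin, F.~Krahmer, and D.~St\"oger, ``How robust is randomized blind deconvolution via nuclear norm minimization against adversarial noise?'' arXiv:2303.10030, 2023.

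\bibitem{Hariri}
E.~Hariri, ``Optimal matrix completion,'' arXiv:2611.40571, 2026.

\bibitem{Yan}
H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu, and B.~Zhou, ``Achieving order-optimal matrix completion via nuclear norm minimization,'' arXiv:2612.05894, 2026.

\bibitem{HL}
G.~Huang and S.~Li, ``PhaseLift for coded diffraction patterns: Optimal sampling rate,'' arXiv:2608.02450, 2026.

\bibitem{PE}
S.~Pinilla and K.~Egiazarian, ``Blind deconvolution via invex optimization,'' arXiv:2612.49735.

\bibitem{CRPW}
V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, vol.~12, no.~6, 2012.

\bibitem{KS}
F.~Krahmer and D.~St\"oger, ``On the convex geometry of blind deconvolution and matrix completion,'' \emph{Comm. Pure Appl. Math.}, vol.~74, no.~4, 2021, arXiv:1902.11156.

\bibitem{Mendelson}
S.~Mendelson, ``Learning without concentration,'' \emph{J. ACM}, vol.~62, no.~3, 2015.

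\bibitem{CSV}
E.~J. Cand\`es, T.~Strohmer, and V.~Voroninski, ``PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming,'' \emph{Comm. Pure Appl. Math.}, vol.~66, no.~8, 2013.

\bibitem{RdF}
J.~L. Rubio de Francia, ``Factorization theory and $A_p$ weights,'' \emph{Amer. J. Math.}, vol.~106, no.~3, 1984.

\bibitem{CP}
M.~B. Cohen and R.~Peng, ``$\ell_p$ row sampling by Lewis weights,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2015, arXiv:1412.0588.

\bibitem{AM}
A.~El Alaoui and M.~W. Mahoney, ``Fast randomized kernel ridge regression with statistical guarantees,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2015.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford Univ. Press, 2013.

\bibitem{HMT}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Rev.}, vol.~53, no.~2, 2011.

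\bibitem{Tropp}
J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, no.~4, 2012.

\end{thebibliography}
\end{document}
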